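# Exact Limits of Signal Detection from Strongly Compressed Matrices with Arbitrary Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A low-rank signal can be detected from the singular values of a random projection of the data matrix. We ask whether another linear compression of the same size can do better when the noise is not white. We consider real $n\times N$ matrices with $n\le N=O(n)$, require vanishing error probability, and fix any $\delta>0$. For a signal of strength $D$ in arbitrary noise of spectral norm at most one, we prove that the number of linear measurements needed is asymptotically $(nN/(n+N))^2/D^4$ when $n^\delta\le D\ll n^{1/4}$, and $n^2/D^4$ when $n^{1/4}\ll D\le n^{1/2-\delta}$. The same thresholds govern estimation of the spectral norm within a factor $D$. The singular values of random unitary projections attain them. The converse rests on a decomposition theorem for bounded, orthogonally invariant noise with nonnegative spectral excess kurtosis and a small added white component. Any $n^{2-\delta}$ linear measurements of such noise are close in total variation to white Gaussian noise of nearly the same power plus an independent remainder.**

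## I. Introduction

Consider an $n\times N$ data matrix

$$\widetilde X=\theta uv^T+X, \tag{1}$$

where $u$ and $v$ are unit vectors, $\theta$ is the signal strength, and $X$ is noise. The largest singular value of $\widetilde X$ separates from those of the noise once $\theta$ passes a critical value [2].

Asendorf and Nadakuditi [1] studied this transition after the $n$ rows are randomly projected to $m$ dimensions, which leaves $k=mN$ numbers. For white noise of variance $1/N$ and a unitary projection, their threshold is $\theta^4k=n^2$. They also observed that a Gaussian projection performs worse. Yang, Liu, Dobriban, and Woodruff [3] analyzed several further families of projections.

These results compare particular designs. They leave open the limit over all linear compressions and all detectors, especially when the noise is not white. If only a bound on $\|X\|$ is known, the problem is closely tied to estimating the spectral norm from a linear sketch. For square matrices and approximation factor $D$, the required size has order $n^2/D^4$. The upper bound is due to Andoni and Nguyen [4] and the lower bound to Li and Woodruff [5]. L. F. Yang [6] recently determined the order for non-even Schatten norms up to logarithmic factors. Bounds of this kind do not locate a phase transition or distinguish between competing projections.

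In this paper we locate the transition when the compression is strong, meaning $k\le n^{2-\delta}$. For square matrices, arbitrary noise with $\|X\|\le1$, and $k\gg n$, it occurs at

$$\theta^4k=n^2/4. \tag{2}$$

The unitary projection of [1] attains (2), and no linear compression improves on it. For rectangular matrices, an optimal design also projects the long side, down to the harmonic mean of $n$ and $N$.

The main difficulty is the converse. White Gaussian noise, which is the hard instance in [5], yields only $n^2/16$ in (2). We use a random partial isometry instead, and its linear measurements have no tractable density in general. Gaussian approximation is of limited help: for a Haar orthogonal matrix it holds when $k=o(n)$ [7], and for submatrices it fails in total variation beyond that range [8], [9].

We show that, under a moment condition, the compressed noise nevertheless *contains* an independent white component of almost full power, for all $k\le n^{2-\delta}$. Converses for white noise therefore transfer with their constants. This phenomenon is related to the failure of Cramér's decomposition theorem in free probability [10].

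Section II states the results, Section III proves them, and Section IV lists the cases that remain open.

## II. Main Results

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor. The matrix $Z$ is $n\times N$ with independent $\mathcal N(0,1)$ entries.

**Assumption II.1.** *All matrices are real, $n\to\infty$, and $n\le N\le Ln$ for a fixed $L$. The number $\delta\in(0,1]$ is fixed. We put $c=n/N$.*

**Definition II.1.** *A compression of size $k$ is a possibly random linear map $\mathbb R^{n\times N}\to\mathbb R^k$ that is independent of the data and known to the detector. The $m\times M$ unitary compression of $A$ is*

$$Y=Q_1^TAQ_2, \tag{3}$$

*where $Q_1\in\mathbb R^{n\times m}$ and $Q_2\in\mathbb R^{N\times M}$ are independent and uniformly distributed with orthonormal columns. A procedure, which may be randomized, is reliable if its error probability tends to zero uniformly over its inputs.*

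A fixed compression is equivalent to an orthogonal projection $P$ of rank at most $k$ on $\mathbb R^{n\times N}$. When $M=N$, the singular values of (3) are those of the one-sided projection in [1].

**Definition II.2.** *For an $n\times N$ matrix $A$, let $\mu_j(A)=n^{-1}\operatorname{tr}(AA^T)^j$. Its spectral excess kurtosis is*

$$\kappa(A)=\mu_2(A)-(1+c)\mu_1(A)^2 .$$

This is the fourth rectangular free cumulant [11]. It vanishes asymptotically for white noise. By the Cauchy–Schwarz inequality, it is nonnegative whenever the rank of $A$ is at most

$$h=\frac{nN}{n+N}.$$

**Assumption II.2.** *The noise is $E=U\Sigma V^T+\sqrt{\varepsilon/N}\,Z$. Here $\Sigma$ is deterministic with $\|\Sigma\|\le L$, the matrices $U,V$ are Haar orthogonal, $U,V,Z$ are independent, and $\varepsilon>0$ is fixed. The compression size satisfies $k\le n^{2-\delta}$. We write $\mu_j=\mu_j(\Sigma)$, $\kappa=\kappa(\Sigma)$, and $\nu=\mu_1+\varepsilon$.*

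The entries of $E$ have variance $\nu/N$. Our first result shows that nearly all of this variance becomes white Gaussian noise after compression, however small $\varepsilon$ is.

**Theorem II.1.** *Let Assumptions II.1 and II.2 hold, and suppose that $\kappa\ge0$ or $k=o(n)$. Fix $0<\eta<\varepsilon$. For every orthogonal projection $P$ of rank at most $k$, there is a random matrix $W$, independent of $Z$, such that*

$$d_{\rm TV}\Big(PE,\ \sqrt{(\nu-\eta)/N}\,PZ+W\Big)\longrightarrow0 \tag{4}$$

*uniformly in $P$ and $\Sigma$. When $\kappa\ge0$, the distance is $O(n^{-\delta/4})$.*

The same signal may be added to both sides of (4). Hence any procedure for noise $E$ can be simulated in white noise by adding $W$, whatever the signal model. For model (1), this gives a phase transition.

**Theorem II.2.** *Under Assumptions II.1 and II.2, consider testing $E$ against $\theta uv^T+E$, where $u$ and $v$ are uniform unit vectors independent of each other and of $E$.*

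*(a) Suppose that $\kappa\ge0$ or $k=o(n)$. If $\limsup\theta^4k/(n\nu)^2<1$, then no compression of size $k$ permits reliable detection.*

*(b) Suppose that $k/n\to\infty$ and*

$$\liminf\frac{\theta^4k}{n^2\nu^2+nN\min(\kappa,0)}>1 .$$

*Then the singular values of a unitary compression of size at most $k$ permit reliable detection. One may take $M=\lfloor n/\log n\rfloor$ when $\kappa\ge0$, and $M=N$ when $\kappa<0$.*

For $\kappa\ge0$ the two parts match, so the best threshold depends on the noise only through its power. If $\kappa$ stays below a negative constant and $k\gg n$, the one-sided projection beats that threshold. The sign condition in Theorem II.1 therefore cannot be dropped.

We now remove all assumptions on the noise except a norm bound.

**Definition II.3.** *Detection at level $D$ is the task of testing $\|A\|\le1$ against $A=Duv^T+X$, where $u,v$ are arbitrary unit vectors and $\|X\|\le1$. Estimation within a factor $D$ is the task of returning, for an arbitrary $A$, a number $\hat s$ with $\|A\|\le\hat s\le D\|A\|$.*

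**Theorem II.3.** *Let Assumption II.1 hold and let $n^\delta\le D\le n^{1/2-\delta}$. Suppose that $D/n^{1/4}$ tends to $0$ or to $\infty$, and put*

$$k_*=\begin{cases}h^2/D^4&\text{if }D/n^{1/4}\to0,\\ n^2/D^4&\text{if }D/n^{1/4}\to\infty.\end{cases} \tag{5}$$

*(a) If $\limsup k/k_*<1$, then neither task in Definition II.3 can be solved reliably from any compression of size $k$.*

*(b) If $\liminf k/k_*>1$, then both tasks can be solved reliably from the singular values of a unitary compression of size at most $k$. In the first case of (5), one may take $M=\lfloor2h\rfloor$.*

For $n=N$ we have $2h=N$, which gives (2). The constant in (5) changes near $D=n^{1/4}$, where the budget becomes too small to keep a whole row.

## III. Proofs

We first describe the noise by differential operators, one for each even cumulant. We then show that all cumulants beyond the fourth can be reproduced by a polynomial function of a Gaussian vector of arbitrarily small variance. Interpolation gives Theorem II.1, from which the converses follow. The last two subsections construct and apply the detector.

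### A. Integration by Parts for the Noise

Fix $P$, let $\mathcal V$ be its range, and let $(F_a)$ be an orthonormal basis of $\mathcal V$. Put $\gamma=k/N^2\le n^{-\delta}$ and $J=\lceil2/\delta\rceil+1$.

Call a smooth function $\phi$ *admissible* if $\phi=\phi\circ P$ and $\sup_y\|\nabla^q\phi(y)\|_F\le C_q$ for every $q\ge1$, with $C_q$ independent of $n$. If $|f|\le1$ and $a>0$, then

$$\phi(y)=\mathbb Ef(Py+\sqrt a\,PZ) \tag{6}$$

is admissible with $C_q=\sqrt{q!/a^q}$, by Bessel's inequality for Hermite polynomials. In Sections III-A to III-D, implied constants depend only on the fixed parameters and the $C_q$.

Let $\partial$ be the $n\times N$ matrix of partial derivatives, and define

$$\mathcal L_j=N^{1-j}\operatorname{tr}(\partial\partial^T)^j .$$

The next lemma is a Schwinger–Dyson expansion, as in [12]. Integration by parts on the orthogonal group, combined with Gaussian smoothing, was used for sketching lower bounds in [6].

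**Lemma III.1.** *Let $\xi=\sqrt N\,U\Sigma V^T$ with $\|\Sigma\|$ bounded. There are bounded numbers $b_1,\dots,b_J$, with $b_1=\mu_1$ and $b_2=\kappa/c$, such that every admissible $\phi$ satisfies*

$$\mathbb E\langle\xi,\nabla\phi(\xi)\rangle=\sum_{j=1}^Jb_j\,\mathbb E\mathcal L_j\phi(\xi)+O(\gamma^{1/4}). \tag{7}$$

*Moreover, $\sup|\mathcal L_j\phi|=O(N\gamma^{j/2})$.*

*Proof.* Put $X=U\Sigma V^T$ and $\zeta=\partial/\sqrt N$. A *word* is a product of an even number of letters $X$ or $\zeta$, alternately transposed and untransposed. For a polynomial $F(X,\zeta)$, define $[F]$ by applying the derivatives to $\phi$ alone, evaluating at $\xi$, and taking the expectation. The left side of (7) is $N[\operatorname{tr}\zeta X^T]$.

*Size of a word.* Let $w$ be a word of bounded length with $q\ge1$ letters $\zeta$. Regard $\operatorname{tr}w$ as a $q$-linear form on $\mathcal V$.

For $q\ge2$, its squared Euclidean norm is

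$$\sum_{a_1,\dots,a_q}\big(\operatorname{tr}F_{a_1}B_1\cdots F_{a_q}B_q\big)^2=\operatorname{tr}\prod_{i=1}^q\Big(\sum_aF_aB_i\otimes F_aB_i\Big).$$

Here the $B_i$ are possibly empty products of $X$ and $X^T$, and we suppress transposes on the $F_a$. The matrices $F_a\otimes F_a$ are orthonormal, so each factor on the right has Frobenius norm $O(\sqrt k)$. The trace is therefore $O(k^{q/2})$.

For $q=1$, the squared norm is $\|PB\|_F^2$ with $B=X(X^TX)^i$. The entries of $B$ are centered and uncorrelated with variance $O(1/N)$, so $\mathbb E\|PB\|_F^2=O(k/N)=O(\sqrt k)$.

Each $\zeta$ carries a factor $N^{-1/2}$. It follows that

$$[\operatorname{tr}w]=O(\gamma^{q/4}),\qquad[\operatorname{tr}w_1\operatorname{tr}w_2]=O(\gamma^{1/2}), \tag{8}$$

provided both $w_1$ and $w_2$ contain $\zeta$. Taking $w=(\zeta\zeta^T)^j$ in the same calculation proves the last assertion of the lemma.

*Reduction rules.* Suppose that $w$ contains both kinds of letter. Rotate it cyclically so that $w=Bw'$, where $B$ is a maximal run of letters $X,X^T$ and $w'$ begins and ends with a $\zeta$ letter. Suppose first that $B$ begins with $X$.

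For $\Omega_{ab}=e_ae_b^T-e_be_a^T$, the law of $X$ is invariant under $X\mapsto e^{t\Omega_{ab}}X$. Differentiate $[w_{ab}]$ along this flow and sum over $a,b$. The total is zero.

Differentiating the word inserts $\Omega_{ab}$ before each $X$ and $-\Omega_{ab}$ after each $X^T$. Insertions inside a run cancel. The others are evaluated by

$$\sum_{a,b}(w_1\Omega_{ab}w_2)_{ab}=\operatorname{tr}w_1\operatorname{tr}w_2-\operatorname{tr}(w_1w_2^T).$$

The insertion before $B$ gives $(n-1)[\operatorname{tr}w]$. If $B$ has even length, the insertion after it gives $-(\operatorname{tr}B)[\operatorname{tr}w']+O(\gamma^{1/4})$, and $\operatorname{tr}B$ is deterministic. At every other insertion both $w_1$ and $w_2$ contain $\zeta$, so the contribution is $O(\gamma^{1/4})$ by (8). Differentiating the argument of $\phi$ gives $N[\operatorname{tr}w(X\zeta^T-\zeta X^T)]$.

If $B$ begins with $X^T$, we use rotations on the right in the same way. Let $\bar B$ be the normalized trace of $B$ when its length is even, and zero otherwise. We have shown that each substitution

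$$\begin{aligned}B&\ \to\ \bar B+c^{-1}(\zeta X^T-X\zeta^T)B&&\text{if $B$ begins with }X,\\ B&\ \to\ \bar B+(\zeta^TX-X^T\zeta)B&&\text{if $B$ begins with }X^T\end{aligned} \tag{9}$$

changes $[\operatorname{tr}w]$ by $O(\gamma^{1/4}/n)$.

Each resulting word has either one run fewer or one more $\zeta$. By (8), a word with more than $2J$ letters $\zeta$ may be discarded at cost $O(\gamma^{1/4}/n)$. After boundedly many substitutions, only the words $(\zeta\zeta^T)^j$ remain. This proves (7), with bounded coefficients that do not depend on $\phi$.

*The first two coefficients.* Put $S=XX^T$, $R=\zeta\zeta^T$, and $K=\zeta X^T$. The rules give

$$\begin{aligned}\operatorname{tr}K&\to\operatorname{tr}RS-\operatorname{tr}K^2,\\ \operatorname{tr}RS&\to\mu_1\operatorname{tr}R+c^{-1}(\operatorname{tr}RKS-\operatorname{tr}RSK),\\ \operatorname{tr}K^2&\to\operatorname{tr}RSK-\operatorname{tr}K^3 .\end{aligned}$$

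Substituting next for a run of odd length gives

$$\begin{aligned}\operatorname{tr}RKS&\to\operatorname{tr}R^2S^2-\operatorname{tr}RK^2S,\\ \operatorname{tr}RSK&\to\operatorname{tr}RSRS-\operatorname{tr}RSK^2,\\ \operatorname{tr}K^3&\to\operatorname{tr}RSK^2-\operatorname{tr}K^4.\end{aligned}$$

Up to words with five or more letters $\zeta$, these reduce to $\mu_2\operatorname{tr}R^2$, $\mu_1^2\operatorname{tr}R^2$, and $0$. Hence $b_1=\mu_1$ and $b_2=(\mu_2-\mu_1^2)/c-\mu_1^2=\kappa/c$. ∎

### B. A Bound on Diagrams

For $3\le j\le J$, let $T_j$ be the tensor on $\mathcal V$ given by

$$T_j(A_1,\dots,A_{2j})=N^{1-j}\operatorname{tr}(A_1A_2^T\cdots A_{2j-1}A_{2j}^T).$$

Then $\mathcal L_j\phi=\langle T_j,\nabla^{2j}\phi\rangle$. Let $z$ be a standard Gaussian vector in $\mathcal V$.

A *diagram* is a connected multigraph in which each vertex carries some $T_j$. Each slot of that tensor is used in one of three ways: it is joined by an edge to a slot at a *different* vertex, it is left as a free index, or it is filled with $z$. An edge denotes contraction over the basis $(F_a)$. The product of all the factors $z$ is Wick ordered [13]. A diagram is thus a tensor-valued polynomial in $z$.

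Let $\mathcal D_s$ denote the linear combinations, with bounded coefficients, of diagrams of bounded size that have at least $s$ vertices. We use three standard rules of Wick calculus.

1. Differentiation in $z$ turns a filled slot into a free index.
2. The Gaussian divergence $\nabla^*F=\sum_a(z_aF_a-\partial_aF_a)$ turns a free index into a filled slot.
3. Contracting an element of $\mathcal D_s$ with an element of $\mathcal D_{s'}$ along a free index gives an element of $\mathcal D_{s+s'}$. Indeed, the Wick product formula only adds edges between the two factors.

None of these operations joins a vertex to itself.

**Lemma III.2.** *If $F\in\mathcal D_s$ has at least one free index, then $\mathbb E\|F\|_F^2=O(kn^{-\delta s})$.*

*Proof.* Call a diagram *closed* if all its slots are joined by edges. For a single diagram $F$, the quantity $\mathbb E\|F\|_F^2$ is a sum of boundedly many closed diagrams, each obtained by joining two copies of $F$. It therefore suffices to prove that a closed diagram with $p$ vertices has absolute value at most $kn^{-\delta p/2}$.

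Let the diagram have $e$ edges. All degrees are even and at least six. Hence no edge is a bridge, and $e\ge3p$.

Write out the traces in matrix indices. The diagram becomes $N^{p-e}$ times a tensor network with one *node* for each edge. Each node carries the four-index array $\sum_aF_a\otimes F_a$, which is the array of $P$. It has two indices at each *end* of the edge. Consecutive slots at a vertex share an index, which we call a *wire* between their nodes.

This network is 2-connected. Indeed, the nodes at any vertex form a cycle, so they remain connected when one node is deleted. The diagram also remains connected when the corresponding edge is deleted.

Every 2-connected graph has an ordering in which each node other than the first and last has both an earlier and a later neighbor [14]. Contract the network in this order. Each node acts as a linear map from its incoming wires to its outgoing wires, tensored with an identity. The absolute value of the network is at most the product of the norms of these maps.

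Call an end *pure* if its two wires are both incoming or both outgoing. A node other than the first and last falls into one of three cases.

- It has two pure ends. They have opposite directions, so the map is $P$ and its norm is at most $1$.
- It has one pure end. The map separates one index from the other three. Its squared norm is the norm of a partial trace of $P^2=P$, so its norm is at most $\sqrt N$.
- It has no pure end. Its norm is at most $\|P\|_F\le\sqrt k=N\sqrt\gamma$.

The first and last nodes have two pure ends and norm at most $\sqrt k$.

Let $x$ be the number of pure ends, and let $e_0\ge e-x$ be the number of nodes with none. At each vertex, the earliest and the latest node have a pure end, so $x\ge2p$. Since both $N^{-1}$ and $\gamma$ are at most $n^{-\delta}$, the diagram is bounded by

$$N^{p-e}\,k\,N^{e-x/2}\gamma^{e_0/2}\le k\,n^{-\delta(x-2p+e_0)/2}\le k\,n^{-\delta(e-2p)/2}\le k\,n^{-\delta p/2}.\qquad∎$$

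The last inequality fails for vertices of degree four. This is why the fourth cumulant needs separate treatment.

### C. Reproducing the Higher Cumulants

Adjusting cumulants by a polynomial change of a Gaussian variable goes back to Cornish and Fisher [15]; see [16] for a multivariate version. Lemma III.2 lets us do this in dimension $n^{2-\delta}$.

**Lemma III.3.** *Fix $a>0$, and let $\beta_3,\dots,\beta_J$ be uniformly bounded continuous functions on $[0,1]$. There are random elements $W_\tau$ of $\mathcal V$, with $W_0=\sqrt a\,z$, such that every admissible $\phi$ satisfies*

$$\frac{d}{d\tau}\mathbb E\phi(W_\tau)=\sum_{j=3}^J\beta_j(\tau)\,\mathbb E\mathcal L_j\phi(W_\tau)+O(1/n). \tag{10}$$

*Proof.* Rescaling $W_\tau$ and the $\beta_j$ reduces the claim to $a=1$. Put $r=\lceil4/\delta\rceil$. By Lemma III.2, an element of $\mathcal D_r$ with a free index has $L^2$ norm $O(1/n)$.

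Take a vector-valued $w\in\mathcal D_1$. Set $W=z+w(z)$, $K_{ab}=\partial_aw_b$, and $R=\sum_{i=0}^{r-1}(-K)^i$. Since $R(I+K)=I-(-K)^r$, the chain rule gives, for smooth $\psi$,

$$(\nabla\psi)(W)=R\,\nabla_z\big(\psi(W)\big)+(-K)^r(\nabla\psi)(W).$$

Let $F\in\mathcal D_1$ have $q\ge2$ free indices. Apply this identity to the entries of $\nabla^{q-1}\phi$ and integrate by parts in $z$. We obtain

$$\mathbb E\langle F,\nabla^q\phi(W)\rangle=\mathbb E\langle\nabla^*(R^TF),\nabla^{q-1}\phi(W)\rangle+O(1/n),$$

where $R^T$ and $\nabla^*$ act on the last index. The error bound holds because $(K^T)^rF\in\mathcal D_r$. Also, $\nabla^*(R^TF)\in\mathcal D_1$, so the step can be repeated.

Starting from $F=T_j$ and taking $2j-1$ steps gives

$$\mathbb E\mathcal L_j\phi(W)=\mathbb E\langle\Gamma_j(w),\nabla\phi(W)\rangle+O(1/n). \tag{11}$$

Here $\Gamma_j(w)\in\mathcal D_1$ does not depend on $\phi$. It is a finite sum of terms, each containing the initial vertex $T_j$ and multilinear in some copies of $w$. Replacing these copies one at a time shows that

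$$w-w'\in\mathcal D_s\quad\Longrightarrow\quad\Gamma_j(w)-\Gamma_j(w')\in\mathcal D_{s+1}. \tag{12}$$

Define $w^{(0)}_\tau=0$ and

$$w^{(i+1)}_\tau=\int_0^\tau\sum_{j=3}^J\beta_j(t)\,\Gamma_j(w^{(i)}_t)\,dt .$$

Each iterate is a combination of finitely many fixed diagrams with bounded, continuously differentiable coefficients. By (12), $w^{(i)}_\tau-w^{(i-1)}_\tau\in\mathcal D_i$. Therefore

$$\frac d{d\tau}w^{(r)}_\tau-\sum_{j=3}^J\beta_j(\tau)\Gamma_j(w^{(r)}_\tau)\in\mathcal D_{r+1}.$$

Take $W_\tau=z+w^{(r)}_\tau(z)$. Then (10) follows from (11). ∎

### D. Proof of Theorem II.1

Put $a=\eta/2$, and suppose first that $\kappa\ge0$.

We begin with a matrix that has the same excess kurtosis as $\Sigma$ but little power. Let $\widetilde\Sigma$ have $\rho n$ singular values equal to $\sigma$ and the rest zero, where $\rho\le1/4$. Its excess kurtosis is $\sigma^4\rho(1-(1+c)\rho)$. Choose $\sigma$ to make this equal to $\kappa$. Then

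$$\tilde\mu_1:=\mu_1(\widetilde\Sigma)=\sigma^2\rho\le\sqrt{2\kappa\rho}.$$

Taking $\rho$ small but bounded away from zero gives $\tilde\mu_1\le a/2$, with $\sigma$ bounded. Let $\tilde\xi$ and $\tilde b_j$ be the matrix and coefficients of Lemma III.1 for $\widetilde\Sigma$.

For $\tau\in[0,1]$, put

$$(t,s)=\frac{(1-\tau,\ \tau)}{((1-\tau)^4+\tau^4)^{1/4}},\qquad g=a+(1-t^2)\mu_1-s^2\tilde\mu_1 .$$

These functions are smooth, with $t^4+s^4=1$ and $g\ge a/2$. Take $W_\tau$ from Lemma III.3 with

$$\beta_j=-b_jt^{2j-1}\dot t-\tilde b_js^{2j-1}\dot s .$$

With the four summands independent, define

$$\Xi_\tau=t\xi+s\tilde\xi+\sqrt g\,Z+W_\tau .$$

Let $\phi$ be admissible. For $0<t\le1$, the function $y\mapsto t^{-1}\phi(ty+y_0)$ is admissible with the same constants. We may therefore apply (7), the heat equation, and (10) to the respective summands, conditioning on the others. This gives

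$$\begin{aligned}\frac d{d\tau}\mathbb E\phi(\Xi_\tau)={}&\big(\mu_1t\dot t+\tilde\mu_1s\dot s+\tfrac12\dot g\big)\,\mathbb E\mathcal L_1\phi(\Xi_\tau)\\&+\frac\kappa c\big(t^3\dot t+s^3\dot s\big)\,\mathbb E\mathcal L_2\phi(\Xi_\tau)+O(n^{-\delta/4}).\end{aligned}$$

The terms with $j\ge3$ have cancelled by the choice of $\beta_j$. Both remaining coefficients are zero. Hence $\mathbb E\phi(\Xi_0)-\mathbb E\phi(\Xi_1)=O(n^{-\delta/4})$.

Take $\phi$ as in (6), with smoothing variance $\varepsilon-2a>0$. At $\tau=0$, the smoothed variable has the law of $\sqrt N\,PE$. At $\tau=1$, it is $P\tilde\xi+W_1$ plus independent white noise on $\mathcal V$ of variance

$$\varepsilon-a+\mu_1-\tilde\mu_1\ge\nu-\eta .$$

Absorb $P\tilde\xi$, $W_1$, and the excess white noise into $\sqrt N\,W$. Taking the supremum over $|f|\le1$ proves (4).

If instead $k=o(n)$, use the same interpolation with $\widetilde\Sigma=0$ and all $\beta_j=0$. The uncancelled terms have $j\ge2$. They are $O(N\gamma)=O(k/N)=o(1)$ by Lemma III.1. ∎

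### E. The Converses

*Proof of Theorem II.2(a).* By Theorem II.1, it suffices to treat white noise of variance $\nu'/N$, where $\nu'=\nu-\eta$. We must bound the sum of the two error probabilities away from zero, uniformly in $P$. Averaging over $P$ then covers random compressions. For small fixed $\eta,a>0$ and large $n$, we have $\theta^4k/(n\nu')^2\le1-2a$.

We follow the second moment argument of [5]. Lemma 3 there states that

$$\mathbb Ee^{x^TBy}\le(1-\|B\|_F^2)^{-1/2}$$

for independent standard Gaussian vectors $x,y$ and $\|B\|_F<1$. The bound also holds for $x=\sqrt n\,u'$ and $y=\sqrt N\,v'$ with independent uniform unit vectors $u',v'$. Indeed, odd moments vanish, and even moments are no larger by Jensen's inequality.

Condition the signal on the event $\|P(uv^T)\|_F^2\le(1+a)k/(nN)$. By Markov's inequality, this event has probability $p\ge a/(1+a)$. On it, the matrix

$$B=\frac{\theta^2N}{\nu'\sqrt{nN}}\,P(uv^T)$$

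satisfies $\|B\|_F^2\le1-a$.

Under the null, the likelihood ratio of the conditioned alternative has second moment $\mathbb E\exp(\sqrt{nN}\,u'^TBv')$, where $(u',v')$ is an independent conditioned copy. Removing the conditioning on this copy bounds the second moment by $C=p^{-1}a^{-1/2}$.

By the Cauchy–Schwarz inequality, a test with false alarm probability $\alpha$ has miss probability at least $p(1-\sqrt{C\alpha})$. The sum of its errors is therefore at least $\min(p/2,\,1/(4C))$. ∎

*Proof of Theorem II.3(a).* Estimation within a factor $D$ solves detection at level $D+2$, and this shift changes $k_*$ by a factor $1+o(1)$. After decreasing $\delta$, it thus suffices to prove part (a) for detection and part (b) for estimation.

In the first case of (5), let $\Sigma$ have $\lfloor h\rfloor$ unit singular values and the rest zero. Then $\kappa\ge0$, and $n\nu\ge h$ for large $n$. In the second case, let $\Sigma$ have $n$ unit singular values. Then $k=o(n)$ and $n\nu\ge n$. In both cases $k\le n^{2-\delta}$.

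With probability tending to one, $\|E\|\le b:=1+3\sqrt\varepsilon$. A reliable detector at level $D$, applied to the data divided by $b$, would distinguish $E$ from $bD\,uv^T+E$. For small enough $\varepsilon$, this contradicts Theorem II.2(a). ∎

### F. A Detector Based on Singular Values

We apply the cycle estimator of [17], [18] to a centered Gram matrix. For a symmetric matrix $H$ and independent standard Gaussian vectors $g_1,\dots,g_m$, let $\hat p_j$ be the average of

$$(g_{a_1}^THg_{a_2})(g_{a_2}^THg_{a_3})\cdots(g_{a_j}^THg_{a_1})$$

over distinct indices $a_1,\dots,a_j$.

**Lemma III.4.** *Fix an even $j\ge2$. Put $\omega^2=\operatorname{tr}H^2/m$ and $\ell=(\operatorname{tr}H^j)^{1/j}$. Then $\mathbb E\hat p_j=\ell^j$. As $m\to\infty$, uniformly in $H$,*

$$\operatorname{Var}\hat p_j\le2j\,\omega^{2j}+o(1)\max(\omega,\ell)^{2j}.$$

*Proof.* The mean follows from $\mathbb Eg_ag_a^T=I$. For the variance, normalize so that $\max(\omega,\ell)=1$. Splitting the eigenvalues at magnitude $x>0$ gives $|\operatorname{tr}H^d|\le xm+x^{-j}$ for $d\ge3$. Hence $\operatorname{tr}H^d=o(m)$ for these $d$.

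Expand the product of two cycles by Wick's formula. At a shared index, the four Gaussian factors are paired either within the cycles or in one of two ways across them. The pairing with no crossing contributes $\ell^{2j}$, the squared mean.

A specified pattern of $r\ge1$ crossings requires $r$ coincidences of indices. These occur for a fraction at most $(m-j)^{-r}$ of the pairs of cycles. The crossings cut the cycles into $2r$ arcs, which rejoin into loops of at least two arcs each. The pattern therefore contributes a product of at most $r$ traces $\operatorname{tr}H^{d_i}$, with $d_i\ge2$ and $\sum d_i=2j$.

If some $d_i\ge3$, the averaged contribution is $o(1)$. If all $d_i=2$, then $r=j$ and the pattern identifies the two cycles by a rotation or reflection. There are $2j$ such patterns, each contributing at most $(1+o(1))\omega^{2j}$. ∎

**Lemma III.5.** *Fix $\eta\in(0,1)$, and let $m,M\to\infty$. There is a randomized function $\hat s$ of the singular values of (3), homogeneous of degree one, for which the following hold with probability at least $1-\eta-o(1)$. Uniformly over all $A$, we have $\hat s\ge\|A\|$. Uniformly over $A$ of bounded norm,*

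$$\hat s^2\le(1+\eta)^2\left(\frac{n^2\mu_1(A)^2+nM\kappa(A)+o(n^2)}{mM}\right)^{1/2}+O\!\left(\frac{n^\eta N}M\right). \tag{13}$$

*Proof.* Put $T=(N/M)AQ_2Q_2^TA^T$. Projecting a top right singular vector of $A$ shows that $\|T\|\ge(1-o_P(1))\|A\|^2$.

*Construction.* Let $R$ be the square root of an independent $m\times m$ Wishart matrix with $n$ degrees of freedom. Then $G=Q_1R$ is a standard Gaussian matrix independent of $T$, and

$$G^TG=R^2,\qquad G^TTG=(N/M)\,RYY^TR .$$

Given $T$, the law of $YY^T$ is invariant under orthogonal conjugation. We may therefore resample its eigenvectors and generate these two matrices from the singular values of $Y$ alone.

Let $\hat t$ be the average of $g^TTg/n$ over the first $\lceil\sqrt m\rceil$ columns $g$ of $G$. Then $\hat t=(1+o_P(1))\operatorname{tr}T/n$. Apply Lemma III.4 to $H=T-\hat tI$ and the remaining $m'=(1-o(1))m$ columns, so that $\omega^2=\operatorname{tr}H^2/m'$. The case $j=2$ shows that

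$$\hat\omega:=(\hat p_2/m')^{1/2}=(1+o_P(1))\,\omega .$$

Choose an even $j\ge1/\eta$ with $32j(1+\eta)^{-2j}\le\eta$, and put $b=(1+\eta)\omega$. By Chebyshev's inequality, with probability at least $1-\eta-o(1)$,

$$|\hat p_j-\ell^j|\le\tfrac14\max(b,\ell)^j. \tag{14}$$

Define

$$\hat s^2=(1+\eta)^2\times\begin{cases}\hat t+2\hat p_j^{1/j}&\text{if }\hat p_j\ge\frac12(1+\eta)^j\hat\omega^j,\\ \hat t+\hat\omega&\text{otherwise.}\end{cases}$$

In the first case, (14) implies $\ell/2\le\hat p_j^{1/j}\le2\ell$. In the second case, it implies $\ell\le b$. Since $\|T\|\le\hat t+\ell$, we obtain $\hat s\ge\|A\|$ in both cases.

*Upper bound.* Let $\|A\|$ be bounded. Put $C=A^TA$, $\Pi=Q_2Q_2^T$, and $\beta=M/N$. Orthogonal invariance, together with $\operatorname{tr}\Pi=\operatorname{tr}\Pi^2=M$, gives

$$\mathbb E\,\Pi_{ab}\Pi_{a'b'}=(\beta^2-2\alpha/N)\,\delta_{ab}\delta_{a'b'}+\alpha(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}),$$

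where $\alpha=M(N-M)/(N(N-1)(N+2))$. Consequently,

$$\mathbb E\operatorname{tr}(C\Pi)^2=\beta^2\operatorname{tr}C^2+\frac{\beta(1-\beta)}N(\operatorname{tr}C)^2+O(1).$$

Both $\operatorname{tr}C\Pi$ and $\operatorname{tr}(C\Pi)^2$ are $O(\sqrt M)$-Lipschitz functions of $Q_2$. The Poincaré constant of $SO(N)$ is $O(1/N)$ [19], so their variances are $O(1)$. It follows that $\hat t=\mu_1(A)+o_P(1)$ and

$$\begin{aligned}\operatorname{tr}H^2&=n\mu_2(A)+\Big(\frac1M-\frac1N\Big)n^2\mu_1(A)^2-n\mu_1(A)^2+o_P(n^2/M)\\&=\frac{n^2\mu_1(A)^2+nM\kappa(A)+o_P(n^2)}M .\end{aligned}$$

This proves (13) in the second case of the definition of $\hat s$. In the first case, use $\ell\le n^{1/j}\|H\|=O(n^\eta N/M)$. ∎

### G. Achievability

In both proofs below, every sufficiently small fixed $\eta$ gives error probability at most $\eta+o(1)$. Letting $\eta$ tend to zero slowly enough gives a reliable procedure.

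*Proof of Theorem II.2(b).* Expanding the traces and using Gaussian concentration gives

$$\mu_1(E)=\nu+o_P(1),\qquad\mu_2(E)=\mu_2+(1+c)(2\mu_1\varepsilon+\varepsilon^2)+o_P(1).$$

Thus $\kappa(E)=\kappa+o_P(1)$. Also, $\|E\|$ is bounded with probability tending to one.

Put $\theta_*^4=(n^2\nu^2+nN\min(\kappa,0))/k$. Since $\kappa\ge-c\mu_1^2$, we have $\theta_*^4\ge\varepsilon^2n^\delta$. Take $M$ as in the theorem, $m=\lfloor k/M\rfloor$, and $\eta<\delta/2$.

Without a signal, (13) gives $\hat s\le(1+\eta+o(1))\theta_*$. With a signal, $\hat s\ge\theta-O(1)$. For small $\eta$, a threshold on $\hat s$ separates the two hypotheses. ∎

*Proof of Theorem II.3(b).* We may assume $k\le2k_*$ and, by homogeneity, $\|A\|=1$. Then $\mu_2(A)\le\mu_1(A)\le1$. Put $x=n\mu_1(A)$, and take $\eta<\delta$.

In the first case of (5), choose $M=\lfloor2h\rfloor$ and $m=\lfloor k/M\rfloor$, so that $m\to\infty$. Since $h(1+c)=n$,

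$$n^2\mu_1(A)^2+nM\kappa(A)\le2hx-x^2+O(n)\le h^2+O(n).$$

The last term of (13) is $O(n^\eta)=o(D^2)$.

In the second case, choose $m=\lfloor n^\delta\rfloor$ and $M=\lfloor k/m\rfloor$. Then $M\to\infty$ and $M=o(n)$, so the numerator in (13) is at most $(1+o(1))n^2$. Moreover,

$$N/M=O(n^{\delta-1}D^4)=O(n^{-\delta}D^2),$$

so the last term of (13) is again $o(D^2)$.

In both cases,

$$1\le\hat s^2\le\big((1+\eta)^2\sqrt{k_*/k}+o(1)\big)D^2 .$$

For small $\eta$ and large $n$, the right side is at most $D^2$. ∎

## IV. Conclusion

We determined the asymptotically exact number of linear measurements needed for reliable detection in arbitrary bounded noise, and for reliable spectral norm estimation, in the two ranges of Theorem II.3. The singular values of random unitary projections attain both limits. For square matrices with $n\ll k\le n^{2-\delta}$, the one-sided projection of [1] is minimax optimal among all linear compressions.

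Three cases remain open. First, our expansions have a fixed order, so they do not cover the proportional regime $k\asymp n^2$ studied in [1]. Second, we have not determined the constant in the window $D\asymp n^{1/4}$. Third, for a known noise spectrum with $\kappa<0$ and $k\gg n$, we proved that the one-sided projection beats the white-noise limit, but not that it is optimal.
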